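# A Short Proof of Levit's Lower Bound for Approximately Integrable Linear Models

Claude

*Autonomous unpublished manuscript*

## Summary

Levit (1990, Theorem 3.1) gave three lower bounds for the local minimax quadratic risk in estimating a scalar functional, each measured against the risk or the variance of a sample average. He assumes that the vicinity considered contains the exponential family generated by that average. The bounds involve a continuously differentiable density with finite Fisher information, vanishing at the ends of the parameter interval. We obtain all three by discarding one square and integrating one derivative. The proof uses no Bayes estimator, no joint law of parameter and sample, no information inequality and no smoothness of the functional. The integrals in the bounds must exist, and in the third bound they must exist term by term. An example shows that this last proviso cannot be dropped.

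## 1. Introduction

This note gives an elementary proof of the main result of Levit (1990). That result limits how much an arbitrary estimator can gain over a sample average, and it underlies his conclusions on rates of improvement and estimability. The original proof constructs a Bayes estimator, splits its risk into three integrals, and bounds the correction term with the help of two more.

The quickest route to the theorem that we know from the later literature is the inequality of van Trees (1968), in the form of Gill and Levit (1995) or Gassiat and Stoltz (2024). For recent extensions see Takatsu and Kuchibhotla (2024) and Young (2026). That route differentiates the functional, applies the Cauchy–Schwarz inequality on the product of the sample and parameter spaces, and then linearizes the resulting quotient. It also needs regularity that the theorem does not assume (Remark 3.1).

We work instead at a single parameter value, with the difference between the given estimator and the sample average. The mean of this difference is smooth, whatever the functional may be. One completed square then shows that the desired inequality holds *pointwise*, up to a total derivative.

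The ingredients are classical.

- Turning a comparison of risks into a differential inequality for a bias function is the method of Hodges and Lehmann (1951).
- Expanding about a linear estimator in an exponential family and integrating against a weight is the method of Karlin (1958); see also Brown and Hwang (1982).
- Brown and Gajek (1990) derive Bayes risk bounds from the pointwise information inequality. Gassiat and Stoltz (2024) integrate over the sample first, as we do.
- Completing a square with a logarithmic derivative is familiar from Sturm–Liouville theory, and our truncation at the endpoints is standard in Sobolev spaces.

Our contribution is to arrange these into a short and complete proof of Levit's theorem.

## 2. Preliminaries and Notation

Let $X_1,\dots,X_n$ be independent with common distribution $F\in\mathcal F$, and let $\Psi:\mathcal F\to\mathbb R$ be a functional. The risk of an estimator $\Psi_n$ is
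$$R_n(\Psi_n,F)=E_F(\Psi_n-\Psi(F))^2 .$$
For a real measurable function $\psi_n$ put
$$\hat\Psi_n=\frac1n\sum_{i=1}^n\psi_n(X_i),\qquad B_{n,F}=E_F\psi_n(X)-\Psi(F),\qquad \sigma^2_{n,F}=\operatorname{Var}_F\psi_n(X),$$
so that
$$R_n(\hat\Psi_n,F)=n^{-1}\sigma^2_{n,F}+B_{n,F}^2. \tag{2.1}$$
When $\Psi(F)=\int\psi\,dF$ and $\sigma_F^2=\operatorname{Var}_F\psi(X)$ is finite, put also $\Delta_{n,F}=\sigma_F^2-\sigma^2_{n,F}$.

Fix $n$ and $F_0\in\mathcal F$. Suppose that $b(c)=\log\int e^{c\psi_n}dF_0$ is finite for $|c|<a$, and define
$$dG_c=\exp\{c\psi_n-b(c)\}\,dF_0,\qquad |c|<a. \tag{2.2}$$
Write $E_c$ and $\operatorname{Cov}_c$ for expectation and covariance when the sample is drawn from $G_c$. Under each $G_c$ the variable $\psi_n(X)$ has a finite moment generating function near zero, and hence finite variance. We need only one further property of this family, the textbook differentiation formula.

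**Lemma 2.1.** *If a statistic $h$ satisfies $E_c|h|<\infty$ for all $|c|<a$, then $m(c)=E_ch$ is continuously differentiable on $(-a,a)$ and*
$$m'(c)=n\operatorname{Cov}_c(h,\hat\Psi_n).$$

*Proof.* With $S=n\hat\Psi_n$ we have $m(c)=E_0(he^{cS})/E_0e^{cS}$. For $|c|\le r<r'<a$,
$$(1+|S|)e^{cS}\le C(r,r')\,(e^{r'S}+e^{-r'S}).$$
By dominated convergence, numerator and denominator are continuously differentiable under the expectation sign. The quotient rule gives the formula. ∎

## 3. The Lower Bounds

Let $V\subset\mathcal F$ be a vicinity of $F_0$. The topology plays no part, and the only hypothesis on the model is the following one of Levit.

**Assumption AI.** For some $a>0$ the distributions (2.2) exist and belong to $V$ for all $|c|<a$.

Along the family we abbreviate
$$B(c)=B_{n,G_c},\qquad \sigma^2(c)=\sigma^2_{n,G_c},\qquad \Delta(c)=\Delta_{n,G_c}. \tag{3.1}$$
Let $\phi(a)$ be the class of continuously differentiable probability densities $\lambda$ on $\mathbb R$ that vanish outside $(-a,a)$ and satisfy
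$$I(\lambda)=\int\frac{\lambda'^2}{\lambda}\,dc<\infty. \tag{3.2}$$
All integrals in $c$ are over $(-a,a)$. At a zero of $\lambda$ we have $\lambda'=0$, and quotients by $\lambda$ are taken to be $0$ there.

**Theorem 3.1** (Levit, 1990). *Let Assumption AI hold and let $\lambda\in\phi(a)$. Then, whenever the right-hand sides are defined in the sense explained below,*
$$\inf_{\Psi_n}\sup_{F\in V}\big(R_n(\Psi_n,F)-R_n(\hat\Psi_n,F)\big)\ \ge\ -\int\Big(\frac{\lambda'}{n\lambda}-B\Big)^2\lambda\,dc, \tag{3.3}$$
$$\inf_{\Psi_n}\sup_{F\in V}\big(R_n(\Psi_n,F)-n^{-1}\sigma^2_{n,F}\big)\ \ge\ \int\Big(\frac{2B\lambda'}{n}-\frac{\lambda'^2}{n^2\lambda}\Big)dc, \tag{3.4}$$
*and, if $\Psi(F)=\int\psi\,dF$ with $\sigma_F^2$ finite (in particular, if it is locally bounded),*
$$\inf_{\Psi_n}\sup_{F\in V}\big(R_n(\Psi_n,F)-n^{-1}\sigma^2_{F}\big)\ \ge\ \int\Big(-\frac{\Delta\lambda}{n}+\frac{2B\lambda'}{n}-\frac{\lambda'^2}{n^2\lambda}\Big)dc. \tag{3.5}$$

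The source leaves the existence of the integrals implicit. We take $B$ to be measurable and allow the values $\pm\infty$, so that (3.3) always makes sense. In (3.4) and (3.5) the integral is the sum of the integrals of the displayed terms, with $\infty-\infty$ excluded. For (3.4) this just says that the integral exists, by (3.2). For (3.5), Example 2 shows that the inequality can fail without it.

*Proof.* Fix an estimator $\Psi_n$, and write $R(c)$ and $\hat R(c)$ for the risks of $\Psi_n$ and $\hat\Psi_n$ at $G_c$. We may assume that $R(c)<\infty$ for every $c$, since otherwise each supremum is $+\infty$.

**The pointwise inequality.** Put $h=\Psi_n-\hat\Psi_n$ and $m(c)=E_ch$. Since $\hat\Psi_n-\Psi(G_c)=(\hat\Psi_n-E_c\hat\Psi_n)+B$, expanding the square and using Lemma 2.1 gives
$$R-\hat R=E_ch^2+2Bm+\frac2n\,m'.$$
Let $q=B-\lambda'/(n\lambda)$. From $E_c(h+q)^2\ge0$ we get $E_ch^2\ge-q^2-2qm$, and therefore
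$$\lambda\,(R-\hat R)\ \ge\ -q^2\lambda+\frac2n\,(\lambda m)'. \tag{3.6}$$

At $F=G_c$, the quantities under the three suprema equal $R-n^{-1}\sigma^2+K$, with
$$K=-B^2,\qquad K=0,\qquad K=-\Delta/n$$
respectively. Let $s$ be the supremum of this quantity over $|c|<a$. By Assumption AI it suffices to bound $s$ from below, and we may assume $s<\infty$. By (2.1) we have $s\ge R-\hat R+B^2+K$, so (3.6) gives
$$s\lambda\ \ge\ \Big[K\lambda+\frac{2B\lambda'}{n}-\frac{\lambda'^2}{n^2\lambda}\Big]+\frac2n\,(\lambda m)'. \tag{3.7}$$
In each case the integral of the bracket is the asserted bound. If $\lambda$ has compact support in $(-a,a)$, then $\int(\lambda m)'\,dc=0$, and integrating (3.7) proves the theorem.

**The endpoints.** Inequality (3.7) used only that $\lambda$ is nonnegative and continuously differentiable. For general $\lambda\in\phi(a)$, apply it to $\lambda_\varepsilon=(\sqrt\lambda-\varepsilon)_+^2$, which is continuously differentiable and has compact support in $(-a,a)$. Put $t=(1-\varepsilon/\sqrt\lambda)_+$, with $t=0$ where $\lambda=0$. Then $\lambda_\varepsilon=t^2\lambda$ and $\lambda_\varepsilon'=t\lambda'$, so integration gives
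$$s\int t^2\lambda\,dc\ \ge\ \int\Big[t^2K\lambda+t\,\frac{2B\lambda'}{n}-\mathbf 1_{\{t>0\}}\frac{\lambda'^2}{n^2\lambda}\Big]dc. \tag{3.8}$$
If the asserted bound is $-\infty$, there is nothing to prove. Otherwise each term in the bracket of (3.7) has an integrable negative part. (In the case of (3.3), $q$ and $\lambda'/\lambda$ lie in $L^2(\lambda\,dc)$, hence so does $B$, and all three terms are integrable.) The factors $t^2$, $t$ and $\mathbf 1_{\{t>0\}}$ lie in $[0,1]$ and tend to $1$ on $\{\lambda>0\}$ as $\varepsilon\to0$. The left side of (3.8) thus tends to $s$, and Fatou's lemma on the right completes the proof. ∎

**Remark 3.1.** For comparison, here is the route through the van Trees inequality. Suppose that $\theta(c)=\Psi(G_c)$ is absolutely continuous, that $\int\sigma^2\lambda\,dc<\infty$, and that the necessary integrability and boundary conditions hold. Two integrations by parts, a computation of the second moment of the joint score, and the Cauchy–Schwarz inequality give
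$$\int R\lambda\,dc\ge\frac{N^2}{D},\qquad N=\int\theta'\lambda\,dc,\qquad D=n\int\sigma^2\lambda\,dc+I(\lambda).$$
One then uses $N^2/D\ge 2N/n-D/n^2$, substitutes $\theta'=\sigma^2-B'$, and integrates by parts again to take the derivative off $B$. This gives the theorem under the extra conditions, which must still be removed.

Where it applies, the quotient $N^2/D$ is at least as sharp as its linearization. Theorem 3.1, however, needs neither $N$ nor $D$. In (3.6) the functional is never differentiated, and the variance of $\hat\Psi_n$ cancels before any integration in $c$.

## 4. Two Examples

The first example puts (3.3) in a form convenient for calculating rates. The second concerns the meaning of the integral in (3.5).

**Example 1.** Let Assumption AI hold, with $B$ measurable and $|B(c)|\le\beta$ for $|c|<a$.

**Proposition 4.1.** *Under these conditions,*
$$\inf_{\Psi_n}\sup_{F\in V}\big(R_n(\Psi_n,F)-R_n(\hat\Psi_n,F)\big)\ge-\Big(\beta+\frac{\pi}{na}\Big)^2 .$$

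*Proof.* The standard choice $\lambda(c)=a^{-1}\cos^2(\pi c/2a)$ on $(-a,a)$ belongs to $\phi(a)$ and has $I(\lambda)=\pi^2/a^2$. Apply (3.3) and the triangle inequality in $L^2(\lambda\,dc)$. ∎

For a mean truncated at level $\nu$, Levit's models allow $a$ of order $1/\nu$. The second term in the parentheses then produces the order $(\nu/n)^2$ of his Lemma 4.1.

**Example 2.** Let $F_0$ be the law of a sum of a Poisson(1) number of independent gamma variables with shape $3$ and scale $1$. Take $\psi_n(x)=x$ and $a=1$, so that $b(c)=(1-c)^{-3}-1$. Let $V=\mathcal F=\{G_c:|c|<1\}$ and $\psi\equiv0$. On $(-1,1)$ put
$$\lambda(c)=(1-c)^2u(c)^2,$$
where $u$ is smooth, nondecreasing, zero near $-1$ and constant near $1$, and is scaled so that $\int\lambda\,dc=1$. Then $\lambda'^2/\lambda$ is bounded and $\lambda\in\phi(1)$.

**Proposition 4.2.** *In Example 2 the integrand of (3.5) is bounded. For all large $n$ its integral is positive, while the left side of (3.5) is zero.*

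*Proof.* Here $\Psi\equiv0$ and $\sigma_F^2\equiv0$. The left side is therefore zero, attained by $\Psi_n\equiv0$. Also $B=b'=3(1-c)^{-4}$ and $-\Delta=b''=12(1-c)^{-5}$, so the integrand equals
$$\frac{\lambda b''+2\lambda'b'}{n}-\frac{\lambda'^2}{n^2\lambda}=\frac{12\,uu'}{n(1-c)^2}-\frac{\lambda'^2}{n^2\lambda}.$$
The function $uu'(1-c)^{-2}$ is bounded, nonnegative and has a positive integral. Since $I(\lambda)<\infty$, the claim follows. ∎

In this example the first two terms of (3.5) integrate separately to $+\infty$ and $-\infty$, which is the case excluded in Section 3. No such difficulty arises when $B$ and $\Delta$ are bounded on $(-a,a)$.
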